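\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Tight quantum query bounds for spectral density estimation on multigraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li, Liao and Yang showed that $\widetilde O(\eps^{-3})$ quantum local queries suffice to estimate the spectral density of a simple graph to Wasserstein-1 error $\eps$, and that $\widetilde\Omega(\eps^{-4/3})$ are needed. We prove that the exponent $3$ is optimal once parallel edges are allowed. Given degree queries, queries to arbitrarily ordered adjacency lists, and $0/1$ adjacency queries, the quantum query complexity on multigraphs is $\widetilde\Theta(\eps^{-3})$.

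More generally, suppose that every nonzero transition probability of the random walk is at least $1/\Delta$, where $\Delta$ exceeds a universal constant. Then the complexity is $\widetilde\Theta(\eps^{-2}\min\{\sqrt\Delta,\eps^{-1}\})$ for the density, and $\widetilde\Theta(\eps^{-1}\min\{\sqrt\Delta,\eps^{-1}\})$ for the mean absolute eigenvalue. The factor $\min\{\sqrt\Delta,\eps^{-1}\}$ is the cost of the search that erases a port number in each step of the quantum walk. On multigraphs, no algorithm can avoid or amortize this cost.
\end{abstract}

\maketitle

\section{Introduction}

The spectral density of a graph is the law of a uniformly random eigenvalue of its normalized adjacency matrix. It can be approximated with a number of local queries that is independent of the size of the graph. The main question is how this number depends on the accuracy.

Let $G$ be an undirected multigraph on $n$ vertices without loops. Let $A_{uv}$ be the number of edges joining $u$ and $v$, and let $\deg(v)=\sum_uA_{uv}$. The normalized adjacency matrix and the spectral density are
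\[
 (N_G)_{uv}=\frac{A_{uv}}{\sqrt{\deg(u)\deg(v)}},\qquad
 \rho_G=\frac1n\sum_{j=1}^n\delta_{\lambda_j(N_G)},
\]
where isolated vertices have zero rows. An \emph{$\eps$-estimator} outputs, with probability at least $2/3$, a probability measure $\widehat\rho$ such that $W_1(\widehat\rho,\rho_G)\le\eps$.

\subsection{Previous bounds.}
Cohen-Steiner, Kong, Sohler and Valiant \cite{CKSV18} gave a classical $\eps$-estimator that uses $2^{O(1/\eps)}$ steps of the random walk. For algorithms that only observe random walks, Jin, Musco, Sidford and Singh \cite{JMSS23} proved a matching lower bound on weighted graphs, and Peng, Wang, Yang and Yang \cite{PWYY26} proved a bound of $2^{\Omega(\eps^{-1/6})}$ on unweighted graphs. Li, Liao and Yang \cite{LLY26} then obtained $2^{\Omega(1/\eps)}$ for all classical local algorithms.

The same paper gives a quantum $\eps$-estimator for simple graphs with $\widetilde O(\eps^{-3})$ queries, and a quantum lower bound of $\widetilde\Omega(\eps^{-4/3})$. The upper bound is a product of three factors. Learning the density takes $\widetilde O(1/\eps)$ runs of phase estimation, and each run takes $\widetilde O(1/\eps)$ steps of a quantum walk. Each step must also erase the \emph{port}, that is, the position in the adjacency list from which the next vertex was read. This is done by Grover search, at cost $O(\sqrt\Delta)$ after degrees have been truncated at $\Delta=O(\eps^{-2})$.

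The first two factors are the usual costs of learning many numbers and of resolving each one. The third looks like a feature of one implementation, since an estimator need not run a quantum walk at all. We show that on multigraphs all three factors are necessary, and that they multiply.

\subsection{Quantum local access to multigraphs.}
The adjacency list of $v$ has $\deg(v)$ ports. It contains each vertex $u$ exactly $A_{uv}$ times, in an arbitrary fixed order. The algorithm has XOR oracles for the three functions
\[
 v\mapsto\deg(v),\qquad (v,i)\mapsto\operatorname{nbr}(v,i),\qquad
 (u,v)\mapsto\mathbf 1[A_{uv}>0].
\]
On simple graphs this is the model of \cite{LLY26}. In general, a multigraph is a graph with integer weights, and a uniformly random port gives one step of the weighted random walk. The model is thus a quantum version of the random walk access to weighted graphs studied in \cite{JMSS23,JKMSS24}, with the port serving as the random seed.

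We call $G$ \emph{$\Delta$-bounded} if every nonzero transition probability $P_{vu}=A_{vu}/\deg(v)$ is at least $1/\Delta$. For a simple graph this says that the maximum degree is at most $\Delta$. We allow $\Delta=\infty$, which is no restriction, and we write
\[
 \kappa=\min\{\sqrt\Delta,\ 1/\eps\}.
\]
The symbols $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide only powers of $\log(1/\eps)$. Our main result is the following.

\begin{theorem}\label{thm:density}
There are universal constants $\eps_0,\Delta_0>0$ with the following property. For $0<\eps<\eps_0$ and $\Delta_0\le\Delta\le\infty$, every quantum $\eps$-estimator for $\Delta$-bounded multigraphs in the model above makes $\widetilde\Omega(\kappa\eps^{-2})$ queries. In particular, general multigraphs require $\widetilde\Omega(\eps^{-3})$ queries. This holds even for regular multigraphs with $\operatorname{poly}(1/\eps)$ edges.
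\end{theorem}

The factor $\kappa$ is already needed for a single statistic, the normalized energy $\mathcal E(G)=\int|\lambda|\,d\rho_G(\lambda)$.

\begin{theorem}\label{thm:energy}
In the same model and range of parameters, estimating $\mathcal E(G)$ on $\Delta$-bounded multigraphs to additive error $\eps$, with probability at least $2/3$, requires $\widetilde\Omega(\kappa\eps^{-1})$ quantum queries.
\end{theorem}

Both bounds are tight. For the density, the algorithm of \cite{LLY26} works after one change to its search step.

\begin{theorem}\label{thm:upper}
Let $0<\eps<1/2$ and $1\le\Delta\le\infty$. On $\Delta$-bounded multigraphs there is an $\eps$-estimator with $\widetilde O(\kappa\eps^{-2})$ quantum degree and neighbor queries. For any given $1$-Lipschitz function $\varphi$, the integral $\int\varphi\,d\rho_G$ can be estimated to error $\eps$, with probability at least $2/3$, from $\widetilde O(\kappa\eps^{-1})$ such queries.
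\end{theorem}

\begin{table}[ht]
\centering
\caption{Quantum query bounds. The last three rows are proved here, for $\Delta\ge\Delta_0$.}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Task & Graphs & Lower bound & Upper bound\\
\hline
Density & simple \cite{LLY26} & $\widetilde\Omega(\eps^{-4/3})$ & $\widetilde O(\eps^{-3})$\\
\hline
Density & multigraphs & $\widetilde\Omega(\eps^{-3})$ & $\widetilde O(\eps^{-3})$\\
Density & $\Delta$-bounded multigraphs & $\widetilde\Omega(\kappa\eps^{-2})$ & $\widetilde O(\kappa\eps^{-2})$\\
Energy & $\Delta$-bounded multigraphs & $\widetilde\Omega(\kappa\eps^{-1})$ & $\widetilde O(\kappa\eps^{-1})$\\
\hline
\end{tabular}
\end{table}

\subsection{Model comparison.}
Szegedy's quantum walk \cite{Sze04} assumes access to the map $\ket v\mapsto\ket v\sum_u\sqrt{P_{vu}}\ket u$ and its inverse. With that oracle, the algorithms of Section~\ref{sec:upper} run without the factor $\kappa$. The same is true, up to a factor logarithmic in the degree, if the lists are sorted by label, because binary search then finds the ports that lead to a given vertex. Our theorems therefore separate these two models from arbitrarily ordered lists by a factor $\widetilde\Omega(\kappa)$.

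The lower bounds use parallel edges, and they use the fact that a pair query does not return the multiplicity $A_{uv}$. They make no claim about simple graphs. The algorithm of \cite{LLY26} makes no pair queries, and neither do ours.

\subsection{Techniques and related work.}
Erasing a port is an instance of \emph{index erasure}, for which square-root lower bounds are known \cite{AMRR11,LR20}. Those bounds concern the preparation of one quantum state, so they do not apply to an algorithm with classical output. A reduction that also works against Szegedy's oracle cannot give more than $\widetilde O(\eps^{-2})$. We therefore analyze the list oracle directly.

Our key estimate concerns $d$ lists of independent samples whose biases are perturbed by $s\,gg^{\mathsf T}$, where $g$ is an unknown Gaussian vector. In a known direction, $T$ quantum queries can detect a perturbation of size about $1/T$. For unknown $g$ and $T\ge d$, we show that the average acceptance probability stays close to a polynomial of degree $O(\log d)$ in $s$ for $|s|$ up to $\sqrt d/T$, ignoring logarithms. Adding many such perturbations changes the spectral density, and matching the moments of their strengths hides the change.

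The proof uses Zhandry's compressed oracle \cite{Zha19}, in its form for non-uniform product distributions \cite{CMSZ19,HM23}, and an exponential weight in the spirit of the multiplicative adversary \cite{Spa08}. The new step is a change of the variable $g$ that depends on the recorded samples (Lemma~\ref{lem:step}). Moment matching is a standard source of lower bounds for spectrum estimation \cite{KV17,JMSS23,MMSUW26}, and it has been used for quantum property testing \cite{KMSS26}. Our two distributions of strengths are variants of the cycle spectra in \cite{JMSS23,LLY26}. Storing a codeword in a disjoint union, with one hard bit per component, follows \cite{LLY26}.

\subsection{AI disclaimer.}
This paper, including its proofs, was written by an AI system.

\section{Preliminaries}

\subsection{Some basic facts}
For a real symmetric $d\times d$ matrix $X$, let $\rho_X$ be the uniform measure on its eigenvalues. We write $\norm\cdot_F$ and $\norm\cdot_*$ for the Frobenius and nuclear norms. The distance $W_1(\mu,\nu)$ is the $L^1$ distance between the two distribution functions. It is also the supremum of $\int\varphi\,d(\mu-\nu)$ over $1$-Lipschitz $\varphi$. The Lidskii--Mirsky inequality \cite{Bha97} gives
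\begin{equation}\label{eq:mirsky}
 W_1(\rho_X,\rho_{X'})\le\frac{\norm{X-X'}_*}{d}\le\frac{\norm{X-X'}_F}{\sqrt d}.
\end{equation}

\subsection{Quantum query background.}
Let $Q(f)$ be the bounded-error quantum query complexity of $f$. After $T$ bit queries, the acceptance probability is a polynomial of degree at most $2T$ in the input bits \cite{BBCMW01}. We need two further results.

\begin{lemma}[Hybrid argument \cite{BBBV97}]\label{lem:bbbv}
Fix an input $y$. Let $x$ be a random input that differs from $y$ at each given position with probability at most $\zeta$. The acceptance probabilities of a $T$-query algorithm on $x$ and on $y$ differ by at most $4T\sqrt\zeta$ in expectation.
\end{lemma}

\begin{lemma}[Composition \cite{HLS07,Rei11,Kim13}]\label{lem:composition}
Let $f$ and $h$ be partial Boolean functions on bit strings, where $f$ has $k$ input bits. Computing $f(h(x^{(1)}),\ldots,h(x^{(k)}))$, under the promise that it is defined, requires $\Omega(Q(f)Q(h))$ queries.
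\end{lemma}

\subsection{Gaussian polynomials.}
Let $g$ be a standard Gaussian vector in $\R^d$. For a function $F(g)$ with values in a finite-dimensional Hilbert space, put $\norm F^2=\E|F(g)|^2$. The adjoint of $\partial_u=\partial/\partial g_u$ is $\partial_u^*=g_u-\partial_u$. For a real $d\times d$ matrix $M$, put $\Gamma_M=\sum_u(Mg)_u\partial_u$. The following bounds do not depend on $d$.

\begin{lemma}\label{lem:gauss}
Let $F,F_1,\ldots,F_d$ be polynomials of degree at most $j$, where $j\ge1$.
\begin{enumerate}
\item[(i)] $\sum_u\norm{\partial_uF}^2\le j\norm F^2$, and $\norm{\sum_u\partial_u^*F_u}^2\le(j+1)\sum_u\norm{F_u}^2$.
\item[(ii)] $\norm{\langle w,g\rangle F}\le3\sqrt j\,|w|\,\norm F$ for every $w\in\R^d$.
\item[(iii)] $\norm{\Gamma_MF}\le3j\norm M_F\norm F$. If $\tr M=0$, then $\norm{(g^{\mathsf T}Mg)F}\le9j\norm M_F\norm F$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $\sum_u\partial_u^*\partial_u$ multiplies each Hermite polynomial by its degree. This gives the first part of (i), and the second part follows by duality. For (ii), write $g_u=\partial_u+\partial_u^*$ and apply (i). The bound on $\Gamma_M$ follows from (ii), Cauchy--Schwarz over $u$, and (i). For the last bound, use
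\[
 (g^{\mathsf T}Mg)F=\sum_u\partial_u^*\bigl((Mg)_uF\bigr)+\Gamma_MF+(\tr M)F.\qedhere
\]
\end{proof}

\section{Hiding a rank-one perturbation in a random table}\label{sec:spike}

In this section and the next, $d$ is a sufficiently large integer and $k\ge\sqrt d$ is an integer. We set
\[
 L=\lceil3\log_2d\rceil,\qquad s_0=\frac{c_0}{Lk},\qquad T_0=\frac{k\sqrt d}{8\ln k},
\]
where $c_0>0$ is a small universal constant. Note that $T_0\le k^2$. The implied constants in this section are universal and do not depend on $c_0$.

\begin{definition}
A \emph{table} with row length $R$ is a map $y:[d]\times[R]\to[d]\times\{\pm1\}$, and a query reads one cell. A cell $(v,i)$ containing $(u,\sigma)$ is said to have \emph{type} $e=(v,u,\sigma)$. For a real $d\times d$ matrix $Z$, let
\begin{equation}\label{eq:pe}
 p_e(Z)=\frac1{2d}\Bigl(1+\frac\sigma2\,\mathbf 1[u\ne v]\sin Z_{vu}\Bigr)\in\Bigl[\frac1{4d},\frac3{4d}\Bigr].
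\end{equation}
In the random table $\mathcal T(Z)$ the cells are independent, and a cell in row $v$ has type $e=(v,u,\sigma)$ with probability $p_e(Z)$. For a fixed algorithm, $\acc(Z)$ denotes its acceptance probability on $\mathcal T(Z)$.
\end{definition}

Our goal is the following statement.

\begin{proposition}\label{prop:spike}
Fix a row length $R$, a real matrix $Z_0$, and a quantum algorithm with $T\le T_0$ queries. There is a polynomial $q$ of degree at most $2L$ such that
\[
 \bigl|\E_g\acc(Z_0+s\,gg^{\mathsf T})-q(s)\bigr|\le d^{-2}\qquad\text{for all }s\in[-s_0,s_0].
\]
\end{proposition}

We first show that the oracle rarely records many samples of the same type. We then bound the Taylor coefficients of the state in $s$, and finally the Taylor remainder.

\subsection{The compressed oracle}
Give each cell a register with basis $\{\bot\}\cup([d]\times\{\pm1\})$. The random table is purified by putting every cell of row $v$ in the state $\ket{p_v}=\sum_{u,\sigma}\sqrt{p_{(v,u,\sigma)}(Z)}\ket{u,\sigma}$. A query $O$ uses the addressed cell as a control, and we let it act trivially on $\bot$.

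Conjugate the whole computation by the product, over all cells, of the reflections that exchange $\ket{p_v}$ and $\ket\bot$. Every cell now starts in $\ket\bot$. A query becomes $UOU$, where $U=U(Z)$ applies the reflection to the addressed cell only. A basis state $D$ of the cell registers is called a \emph{database}. The final state is
\[
 \Psi=V_{2T}U\cdots V_2UV_1U\psi_0 .
\]
Here $\psi_0$ has the empty database, and the unitaries $V_t$ alternate between $O$ and the operations of the algorithm. Each $V_t$ is independent of $Z$ and block diagonal with respect to the database. We have $\acc(Z)=|\Pi_{\rm acc}\Psi|^2$ for a fixed projector $\Pi_{\rm acc}$.

Fix a basis state of the algorithm, with address $(v,i)$, and fix the contents of all other cells. The resulting subspace is called a \emph{fiber}. Its basis consists of the database $D$ in which $(v,i)$ is empty, called the \emph{base}, and the databases $D+e$ in which this cell has type $e=(v,u,\sigma)$. On a fiber, sums over $e$ run over these $2d$ types, and
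\begin{equation}\label{eq:fiber}
 U=I-ww^{\mathsf T},\qquad w=-\ket D+\sum_e\sqrt{p_e(Z)}\,\ket{D+e},\qquad |w|^2=2.
\end{equation}

Let $m_e(D)$ be the number of cells of type $e$ in $D$. Call $D$ \emph{good} if $\norm{m(D)}_2\le k$, where the norm is over the types of all rows. A good database has at most $k^2$ nonempty cells. If a fiber contains a good database, then its base is good. Let $\Pi$ project onto good databases, and define the truncated states by
\begin{equation}\label{eq:recursion}
 \psi_t=V_t\Pi U\psi_{t-1},\qquad1\le t\le2T.
\end{equation}

\begin{lemma}\label{lem:truncate}
For every real $Z$, we have $|\Psi-\psi_{2T}|=O(d^{-3})$.
\end{lemma}

\begin{proof}
Let $\alpha=8k^{-2}\ln k$, and let $\Lambda$ multiply $\ket D$ by $\exp(\alpha\norm{m(D)}_2^2)$. Consider a fiber with good base $D$, and write $m_e=m_e(D)$. On this fiber $\Lambda U\Lambda^{-1}=I-w_+w_-^{\mathsf T}$, where $w_\pm$ is obtained from $w$ by multiplying coordinate $D+e$ by $\exp(\pm\alpha(2m_e+1))$. Since $\alpha(2m_e+1)\le3\alpha k\le1$ and $p_e\le1/d$,
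\[
 |w_\pm-w|^2=O(\alpha^2)\sum_ep_e(2m_e+1)^2=O(\alpha^2k^2/d)=O(T_0^{-2}).
\]
Hence $|\Lambda U\psi_{t-1}|\le(1+O(1/T_0))|\Lambda\psi_{t-1}|$. As $\Lambda$ commutes with $V_t$ and $\Pi$, induction gives $|\Lambda U\psi_{t-1}|=O(1)$ for all $t\le2T$. On databases that are not good, $\Lambda\ge k^8$. Thus $|(I-\Pi)U\psi_{t-1}|=O(k^{-8})$, and the sum of these errors is $O(k^{-6})=O(d^{-3})$.
\end{proof}

\subsection{Taylor coefficients of the state}
From now on $Z=Z_0+s\,gg^{\mathsf T}$, and $p_e$ means $p_e(Z_0)$. For $e=(v,u,\sigma)$ write
\[
 p_e(Z)=p_e\,\phi_e(s\,g_ug_v),\qquad\beta_e=\phi_e'(0).
\]
By \eqref{eq:pe}, we have $1/3\le\phi_e(x)\le3$ for real $x$, and $|\phi_e(x)-1|\le\exp(|x|)-1$ for complex $x$. It follows that $|\beta_e|\le1$, and that $\phi_e$, $\sqrt{\phi_e}$ and $\log\phi_e$ are analytic and bounded by $2$ on $|x|\le1/3$. If $u=v$, then $\phi_e=1$ and $\beta_e=0$.

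We treat $s$ as a formal variable and work modulo $s^{L+1}$. Put
\[
 \tau=2s_0,\qquad\theta=L\tau=2c_0/k.
\]
For a series $F=\sum_{j=0}^Ls^jF_j(g)$ with polynomial coefficients, define the Hilbert norm
\[
 \norm F_\tau^2=\sum_{j=0}^L\tau^{2j}\norm{F_j}^2.
\]
Let $\mathcal J$ be the space of such series with $\deg F_j\le2j$ for all $j$. The Taylor polynomial $\widehat\psi_t$ of $\psi_t$ lies in $\mathcal J$ and satisfies \eqref{eq:recursion} there.

In this subsection and the next, $O(\cdot)$ for an operator refers to its norm on $\mathcal J$. Multiplication by $s$ has norm at most $\tau$. By Lemma~\ref{lem:gauss}(ii), multiplication by $s\,g_ug_v$ is $O(\theta)$. Let $x\in\mathcal J$ be any scalar series, divisible by $s$, whose multiplication operator is $O(\theta)$. Cauchy's estimates then give
\begin{equation}\label{eq:phi}
 \phi_e(x)=1+\beta_ex+O(\theta^2),\qquad\log\phi_e(x)=\beta_ex+O(\theta^2).
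\end{equation}

We also need linear substitutions. For a series $K=\sum_js^jK_j$ of real $d\times d$ matrices, put $[K]=\sum_j\tau^j\norm{K_j}_F$ and $\Gamma_K=\sum_js^j\Gamma_{K_j}$. The norm $[\cdot]$ is submultiplicative.

\begin{lemma}\label{lem:substitute}
If $[K]\le2k$, then $s\Gamma_K=O(\theta[K])$, and the substitution $F(g)\mapsto F(g+sKg)$ equals $I+s\Gamma_K+O(\theta^2[K]^2)$ on $\mathcal J$.
\end{lemma}

\begin{proof}
The first claim holds for every $K$ by Lemma~\ref{lem:gauss}(iii). Write $I+sK=\exp(sK')$ with $K'=K-sK^2/2+\cdots$. Since $\tau[K]\le1/2$, we have $[K'-K]\le\tau[K]^2$. The chain rule gives
\[
 \frac d{dz}F\bigl(\exp(zsK')g\bigr)=(s\Gamma_{K'}F)\bigl(\exp(zsK')g\bigr),
\]
so the substitution is $\exp(s\Gamma_{K'})$. Expanding this exponential proves the second claim.
\end{proof}

\subsection{A change of variables that depends on the database}
A direct estimate shows only that $U$ is within $O(\theta)$ of a unitary, which would allow about $k$ queries. To gain a factor $\sqrt d$, we factor out the likelihood of the recorded samples and recenter $g$ according to them.

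Let $E_{uv}$ be the matrix unit. For a database $D$ define
\[
 M_D=\sum_{e=(v,u,\sigma)}m_e(D)\,\beta_eE_{uv},\qquad
 \ell_D=\prod_{e=(v,u,\sigma)}\phi_e(s\,g_ug_v)^{m_e(D)/2},
\]
where $e$ runs over the types of all rows. Define operators on $\mathcal J$ by
\[
 (S_DF)(g)=F\bigl((I-sM_D)g\bigr),\qquad\Theta_DF=\ell_D\cdot S_DF.
\]
They are invertible, since they equal the identity modulo $s$. Let $\Theta$ act as $\Theta_D$ on the component with database $D$. It commutes with $\Pi$ and with every $V_t$, and it fixes $\psi_0$.

\begin{lemma}\label{lem:frame}
If $D$ is good, then $\Theta_D=O(1)$.
\end{lemma}

\begin{proof}
We have $\norm{M_D}_F\le\sqrt2\,k$ and $\tr M_D=0$. Since $\theta k\le1$, Lemma~\ref{lem:substitute} gives $S_D=O(1)$. The database has at most $k^2$ nonempty cells, so \eqref{eq:phi} and Lemma~\ref{lem:gauss}(iii) give
\[
 \log\ell_D=\tfrac12s\,g^{\mathsf T}M_Dg+O(k^2\theta^2)=O(1).
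\]
Hence multiplication by $\ell_D$ is $O(1)$ as well.
\end{proof}

\begin{lemma}\label{lem:step}
On every fiber with good base,
\[
 \Theta^{-1}U\Theta=U(Z_0)+O\Bigl(\frac1{k\sqrt d}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $D$ be the base and let $v$ be the addressed row. Put
\[
 M=M_D,\qquad H=(I-sM)^{-1},\qquad\tilde g=Hg,\qquad X_e=S_D^{-1}S_{D+e}.
\]
We have $\ell_{D+e}=\ell_D\sqrt{\phi_e(s\,g_ug_v)}$, and $S_D^{-1}$ substitutes $\tilde g$ for $g$. By \eqref{eq:fiber}, $\Theta^{-1}U\Theta=I-\mathbf c\,\mathbf a$, where
\begin{align*}
 \mathbf c&=\Theta^{-1}w\,\Theta_D=-\ket D+\sum_e\sqrt{p_e}\,\ket{D+e}\,X_e^{-1},\\
 \mathbf a&=\Theta_D^{-1}w^{\mathsf T}\Theta=-\bra D+\sum_e\sqrt{p_e}\,\bra{D+e}\,\phi_e(s\,\tilde g_u\tilde g_v)\,X_e .
\end{align*}
Let $w_0$ be the value of $w$ at $s=0$. It suffices to show that $\mathbf c-w_0$ and $\mathbf a-w_0^{\mathsf T}$ are $O(1/(k\sqrt d))$.

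Since $\tau\norm M_F\le1/2$, we can expand $H=\sum_js^jM^j$ and apply Lemma~\ref{lem:gauss}(ii) term by term. Let $M_u$ be row $u$ of $M$. For every $u$, and every series $F$ with coefficients of degree $O(L)$, this gives
\begin{equation}\label{eq:linear}
 \norm{\tilde g_uF}_\tau=O(\sqrt L)\norm F_\tau,\qquad
 \norm{(MHg)_uF}_\tau=O(\sqrt L\,|M_u|)\norm F_\tau .
\end{equation}
Next, $(I-sM_{D+e})H=I-s\beta_eE_{uv}H$, so $(X_eF)(g)=F(g-s\beta_eE_{uv}Hg)$. Here $[E_{uv}H]\le2$ and $\Gamma_{E_{uv}H}=\tilde g_v\partial_u$. Lemma~\ref{lem:substitute}, \eqref{eq:phi} and \eqref{eq:linear} now give
\begin{align}
 X_e^{-1}&=I+s\beta_e\tilde g_v\partial_u+O(\theta^2),\label{eq:create}\\
 \phi_e(s\,\tilde g_u\tilde g_v)X_e&=I+s\beta_e\tilde g_v(\tilde g_u-\partial_u)+O(\theta^2)\notag\\
 &=I+s\beta_e\tilde g_v\partial_u^*+s^2\beta_e\tilde g_v(MHg)_u+O(\theta^2).\label{eq:erase}
\end{align}
The last line uses $H=I+sMH$. Because $\sum_ep_e=1$, the remainders contribute $O(\theta^2)$ to $\mathbf c$ and to $\mathbf a$.

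Three terms remain. In each we use $p_e\le1/d$ and the fact that $v$ is fixed. For the term in \eqref{eq:create}, the first part of Lemma~\ref{lem:gauss}(i) gives
\[
 \sum_ep_e\norm{s\beta_e\tilde g_v\partial_uF}_\tau^2
 =O\Bigl(\frac{\tau^2L}d\Bigr)\sum_u\norm{\partial_uF}_\tau^2
 =O\Bigl(\frac{\theta^2}d\Bigr)\norm F_\tau^2.
\]
For the two terms in \eqref{eq:erase}, take $F_e\in\mathcal J$ with $\sum_e\norm{F_e}_\tau^2\le1$. The second part of Lemma~\ref{lem:gauss}(i) gives
\[
 \Bigl\lVert s\tilde g_v\sum_u\partial_u^*\sum_\sigma\sqrt{p_e}\,\beta_eF_e\Bigr\rVert_\tau
 =O\bigl(\tau\sqrt L\cdot\sqrt{L/d}\bigr)=O\Bigl(\frac\theta{\sqrt d}\Bigr).
\]
By \eqref{eq:linear} and Cauchy--Schwarz,
\[
 \Bigl\lVert s^2\tilde g_v\sum_e\sqrt{p_e}\,\beta_e(MHg)_uF_e\Bigr\rVert_\tau
 =O\Bigl(\frac{\tau^2L}{\sqrt d}\Bigr)\sum_e|M_u|\,\norm{F_e}_\tau
 =O\Bigl(\frac{\tau^2L\norm M_F}{\sqrt d}\Bigr)=O\Bigl(\frac\theta{\sqrt d}\Bigr).
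\]
The total error is $O(\theta/\sqrt d+\theta^2)$. This proves the lemma, since $\theta\le1/k\le1/\sqrt d$.
\end{proof}

The operator $U(Z_0)$ is unitary and does not involve $s$ or $g$, so it preserves $\norm\cdot_\tau$. By \eqref{eq:recursion} and Lemma~\ref{lem:step}, each of the $2T\le k\sqrt d$ steps multiplies $\norm{\Theta^{-1}\widehat\psi_t}_\tau$ by at most $1+O(1/(k\sqrt d))$. Lemma~\ref{lem:frame} then gives $\norm{\widehat\psi_t}_\tau=O(1)$. Writing $\widehat\psi_t=\sum_js^j\psi_{t,j}$, we conclude that
\begin{equation}\label{eq:coefficients}
 \norm{\psi_{t,j}}=O(\tau^{-j})\qquad(0\le t\le2T,\ 0\le j\le L).
\end{equation}

\subsection{The Taylor remainder}
We return to real values of $s$. Let $U^{\le i}$ be the Taylor polynomial of $U$ of order $i$ in $s$.

\begin{lemma}\label{lem:remainder}
There is a universal $C$ such that $\norm{(U-U^{\le i})F}\le(CL|s|)^{i+1}\norm F$ for all real $s$, all $0\le i\le L$, and all polynomials $F(g)$ of degree at most $2L$.
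\end{lemma}

\begin{proof}
It is enough to treat one fiber. The entry of $ww^{\mathsf T}$ at $e=(v,u,\sigma)$ and $e'=(v,u',\sigma')$ is $\sqrt{p_ep_{e'}}\,\chi(s)$, where
\[
 \chi(s)=\sqrt{\phi_e(s\,g_ug_v)}\,\sqrt{\phi_{e'}(s\,g_{u'}g_v)}.
\]
Let $\xi=\max\{|g_ug_v|,|g_{u'}g_v|\}$. The function $\chi$ is bounded by $3$ on the real line. It is analytic and bounded by $4$ on the disk $|s|\xi\le1/3$, so its $j$th Taylor coefficient is at most $4(3\xi)^j$ in absolute value. Its remainder after order $i$ is therefore at most $(C'|s|\xi)^{i+1}$ for every real $s$, with $C'$ universal. For $|s|\xi\le1/6$ this follows by summing the tail of the series. Otherwise it follows by bounding $\chi$ and its Taylor polynomial separately.

Repeated use of Lemma~\ref{lem:gauss}(ii) gives $\norm{\xi^{i+1}F}\le O(L)^{i+1}\norm F$. So the $(e,e')$ entry of $U-U^{\le i}$ has norm at most $\sqrt{p_ep_{e'}}\,O(L|s|)^{i+1}$ on polynomials of degree at most $2L$. Entries that involve the base are handled in the same way, with $p=\phi=1$ for that index. The numbers $p$ sum to $2$, and Cauchy--Schwarz finishes the proof.
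\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spike}]
Let $|s|\le s_0=\tau/2$. For small $c_0$, the constant of Lemma~\ref{lem:remainder} satisfies $CL|s|\le1/(2k)$. Evaluating the Taylor polynomials at $s$, we have
\[
 V_t\Pi U\widehat\psi_{t-1}-\widehat\psi_t=V_t\Pi\sum_{j=0}^Ls^j\,(U-U^{\le L-j})\,\psi_{t-1,j}.
\]
By \eqref{eq:coefficients} and Lemma~\ref{lem:remainder}, the norm of this vector is at most
\[
 O(1)\sum_{j=0}^L2^{-j}(2k)^{-(L-j+1)}=O(2^{-L}/k).
\]
For each $g$ the map $V_t\Pi U$ is a contraction, so these errors add. Together with Lemma~\ref{lem:truncate}, this yields
\[
 \norm{\Psi-\widehat\psi_{2T}}=O(d^{-3}+2^{-L}T/k)=O(d^{-5/2}).
\]
Now $q(s)=\norm{\Pi_{\rm acc}\widehat\psi_{2T}}^2$ is a polynomial of degree at most $2L$. It differs from $\E_g\acc(Z)=\norm{\Pi_{\rm acc}\Psi}^2$ by $O(d^{-5/2})$, which is at most $d^{-2}$ for large $d$.
\end{proof}

\section{Quantum query lower bounds for multigraphs}\label{sec:lower}

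We use Proposition~\ref{prop:spike} to hide one bit in the spectrum of a table. We then turn tables into multigraphs, and place $k$ such bits in disjoint spectral windows. Here $o(\cdot)$ refers to $d\to\infty$, uniformly in $k\ge\sqrt d$.

\subsection{Two ensembles with matching moments}
For $b\in\{0,1\}$, let $\nu_b$ be the law of
\[
 \sin\frac{\pi(j+b/2)}{L+1},\qquad j\text{ uniform in }\{0,\ldots,2L+1\}.
\]
Averaging over $2L+2$ equally spaced angles integrates trigonometric polynomials of degree at most $2L+1$ exactly. Hence $\nu_0$ and $\nu_1$ have mean zero and the same first $2L$ moments. Summing the sines gives
\[
 \int|\lambda|\,d(\nu_1-\nu_0)
 =\frac1{L+1}\Bigl(\csc\frac\pi{2L+2}-\cot\frac\pi{2L+2}\Bigr)
 =\frac1{L+1}\tan\frac\pi{4L+4}\ge\frac1{2L^2}.
\]

Let $r=\lfloor d/L^5\rfloor$. The ensemble $\mathcal Z_b$ is the law of
\[
 Z=s_0\sum_{a=1}^r\lambda_a\,g^{(a)}g^{(a)\mathsf T},
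\]
where the $\lambda_a\sim\nu_b$ and the standard Gaussian vectors $g^{(a)}$ are all independent. Let $\mu_b$ be the law of a variable that equals $s_0\lambda/2$, with $\lambda\sim\nu_b$, with probability $r/d$, and equals $0$ otherwise. Then
\begin{equation}\label{eq:gap}
 W_1(\mu_0,\mu_1)\ge\int|\lambda|\,d(\mu_1-\mu_0)\ge\gamma,\qquad\text{where }\
 \gamma=\frac{rs_0}{4dL^2}=\Theta\Bigl(\frac1{kL^8}\Bigr).
\end{equation}

\begin{lemma}\label{lem:hybrid}
Every algorithm with at most $T_0$ queries satisfies $|\E_{\mathcal Z_0}\acc(Z)-\E_{\mathcal Z_1}\acc(Z)|\le2/d$.
\end{lemma}

\begin{proof}
Change the law of $\lambda_a$ from $\nu_0$ to $\nu_1$ for one index $a$ at a time. Condition on the sum $Z_0$ of the other terms, and take $q$ from Proposition~\ref{prop:spike}. The mean of $q(s_0\lambda_a)$ is the same under both laws. Each of the $r$ changes therefore costs at most $2d^{-2}$.
\end{proof}

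For symmetric $Z$, define the symmetric matrix $Y(Z)$ by
\[
 Y(Z)_{vu}=p_{(v,u,+1)}(Z)-p_{(v,u,-1)}(Z)=\frac{\mathbf 1[u\ne v]\sin Z_{vu}}{2d}.
\]

\begin{lemma}\label{lem:spectrum}
For $Z\sim\mathcal Z_b$, we have $\E\,W_1(\rho_{Y(Z)},\mu_b)=o(\gamma)$.
\end{lemma}

\begin{proof}
Each entry of $Z$ is a sum of $r$ independent centered terms, so $\E Z_{vv}^2=O(rs_0^2)$ and $\E Z_{vu}^6=O(r^3s_0^6)$. We compare $Y(Z)$ with $Z/(2d)$ by \eqref{eq:mirsky}. The diagonal contributes $O(s_0\sqrt r/d)$ in expectation. Since $|\sin z-z|\le|z|^3$ and $s_0^2d\le1$, the other entries contribute $O(s_0^3r^{3/2}/\sqrt d)=O(s_0(r/d)^{3/2})$.

Let $\Xi$ be the $d\times r$ matrix with columns $g^{(a)}/\sqrt d$, and let $\Sigma=\operatorname{diag}(\lambda_a)$. Then $Z/(2d)=(s_0/2)\,\Xi\Sigma\Xi^{\mathsf T}$. The polar factor $\Xi_0=\Xi(\Xi^{\mathsf T}\Xi)^{-1/2}$ has orthonormal columns, and
\[
 \E\norm{\Xi-\Xi_0}_F^2\le\E\norm{\Xi^{\mathsf T}\Xi-I}_F^2=\frac{r(r+1)}d.
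\]
It follows that
\[
 \E\norm{\Xi\Sigma\Xi^{\mathsf T}-\Xi_0\Sigma\Xi_0^{\mathsf T}}_*
 \le\E\bigl[\norm{\Xi-\Xi_0}_F(\norm\Xi_F+\norm{\Xi_0}_F)\bigr]=O\bigl(r\sqrt{r/d}\bigr).
\]
So replacing $\Xi$ by $\Xi_0$ costs $O(s_0(r/d)^{3/2})$. After this replacement the eigenvalues are the numbers $s_0\lambda_a/2$ and $d-r$ zeros.

The empirical distribution function of the $\lambda_a$ has variance at most $1/(4r)$ at every point. Their empirical law is thus within $r^{-1/2}$ of $\nu_b$ in expected $W_1$ distance. The sum of all the errors is
\[
 O\Bigl(\frac{rs_0}d\Bigr)\bigl(\sqrt{r/d}+r^{-1/2}\bigr)=O(\gamma L^2)\cdot O(L^{-5/2})=o(\gamma).\qedhere
\]
\end{proof}

\subsection{Balanced tables}
The adjacency lists of an undirected multigraph have exactly symmetric counts, whereas a random table does not. We repair this by changing a small fraction of the cells. Fix the row length $R=4dk^{16}$.

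\begin{definition}
A table $x$ is \emph{balanced} if, for all $u,v,\sigma$,
\[
 m_{(v,u,\sigma)}(x)=m_{(u,v,\sigma)}(x)\ge\frac R{4d},\qquad
 m_{(v,u,+1)}(x)+m_{(v,u,-1)}(x)=\frac Rd.
\]
For such a table put $(Y_x)_{vu}=(m_{(v,u,+1)}(x)-m_{(v,u,-1)}(x))/R$. Define a partial function $h$ by setting $h(x)=b$ when $x$ is balanced and $W_1(\rho_{Y_x},\mu_b)\le\gamma/1000$.
\end{definition}

By \eqref{eq:gap}, the function $h$ is well defined.

\begin{proposition}\label{prop:bit}
Computing $h$ with success probability at least $2/3$ requires more than $T_0$ cell queries.
\end{proposition}

\begin{proof}
Suppose that $T\le T_0$ queries suffice. Draw $Z\sim\mathcal Z_b$ and $y\sim\mathcal T(Z)$. Define target counts by
\[
 m^*_{(v,u,+1)}=\lfloor R\,p_{(v,u,+1)}(Z)\rfloor,\qquad m^*_{(v,u,-1)}=R/d-m^*_{(v,u,+1)}.
\]
These are the counts of a balanced table, because $Z$ is symmetric and $4d$ divides $R$. For each type $e$ with $m_e(y)>m_e^*$, select $m_e(y)-m_e^*$ of its cells uniformly at random. Overwrite the selected cells of each row so that all targets are met, and call the result $x$.

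The entries of $Y_x$ and $Y(Z)$ differ by at most $2/R$. By \eqref{eq:mirsky}, Lemma~\ref{lem:spectrum} and Markov's inequality, $h(x)=b$ with probability $1-o(1)$.

Given $Z$ and $y$, each cell is changed with probability at most $\zeta=(4d/R)\max_e|m_e(y)-m_e^*|$. Given $Z$, the variances of the counts $m_e(y)$ sum to at most $Rd$. Hence
\[
 \E\zeta\le\frac{4d}R\bigl(1+\sqrt{Rd}\bigr)\le4k^{-6}.
\]
By Lemma~\ref{lem:bbbv}, the average acceptance probabilities on $x$ and on $y$ differ by at most $8T/k^3=o(1)$. The algorithm therefore has $\E_{\mathcal Z_1}\acc(Z)-\E_{\mathcal Z_0}\acc(Z)\ge1/3-o(1)$. This contradicts Lemma~\ref{lem:hybrid}.
\end{proof}

\subsection{Construction of the hard multigraphs}
Let $x$ be balanced and let $0\le j\le k$. The multigraph $G_{x,j}$ has vertex set $[d]\times\{\pm1\}\times\{0,1\}$. The list of $(v,a,c)$ begins with $2k-j$ copies of row $v$ of $x$, where an entry $(u,\sigma)$ is read as the vertex $(u,a\sigma,1-c)$. It ends with $jR$ copies of $(v,a,1-c)$. These last edges shift the spectrum by $t_j=j/(2k)$.

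\begin{lemma}\label{lem:graph}
The lists define an undirected, $2kR$-regular, $8d$-bounded multigraph without loops. Its degree and pair oracles do not depend on $x$, and a neighbor query can be simulated with two cell queries. The eigenvalues of its normalized adjacency matrix are
\[
 \pm\bigl(t_j+(1-t_j)\lambda\bigr),
\]
where $\lambda$ runs over the $d$ eigenvalues of $Y_x$ and the $d$ numbers $1,0,\ldots,0$.
\end{lemma}

\begin{proof}
The vertex $(u,a',1-c)$ occurs in the list of $(v,a,c)$ exactly
\[
 (2k-j)\,m_{(v,u,aa')}(x)+jR\,\mathbf 1[(u,a')=(v,a)]
\]
times. This number is symmetric in the two vertices and is at least $kR/(4d)$. So two vertices are adjacent exactly when their last coordinates differ, and every nonzero transition probability is at least $1/(8d)$. A neighbor query is answered by reading one cell, writing the answer, and uncomputing the cell.

Split the functions of $(v,a)$ into those that are even in $a$ and those that are odd in $a$. The matrix with entries $m_{(v,u,aa')}(x)/R$ acts on the even part as $J/d$, where $J$ is the all-ones matrix, and on the odd part as $Y_x$. The normalized adjacency matrix is therefore orthogonally equivalent to
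\[
 \bigl(t_jI+(1-t_j)(J/d\oplus Y_x)\bigr)\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}.\qedhere
\]
\end{proof}

Given $\eps$ and $\Delta$, we now choose
\begin{equation}\label{eq:parameters}
 k=\Bigl\lfloor\frac{c_1}{\eps\log^8(1/\eps)}\Bigr\rfloor,\qquad d=\min\{\lfloor\Delta/8\rfloor,\ k^2\}.
\end{equation}
Then $L=O(\log(1/\eps))$, so \eqref{eq:gap} gives $\gamma\ge1000\eps$ when the universal constant $c_1$ is small. For small $\eps_0$ and large $\Delta_0$, the integer $d$ is as large as we have required. We also have $k\ge\sqrt d$, $8d\le\Delta$, and $\sqrt d=\Omega(\kappa/\log^8(1/\eps))$.

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
By Lemma~\ref{lem:graph},
\[
 \mathcal E(G_{x,0})=\frac1{2d}+\frac12\int|\lambda|\,d\rho_{Y_x}.
\]
By \eqref{eq:gap}, its values on $h^{-1}(1)$ exceed its values on $h^{-1}(0)$ by at least $0.499\gamma>2\eps$. An estimate with error $\eps$ thus determines $h(x)$. By Proposition~\ref{prop:bit}, it needs at least $T_0/2=\Omega(\kappa\eps^{-1}/\log^{17}(1/\eps))$ queries.
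\end{proof}

\subsection{Many bits in disjoint windows}
Let $x^{(1)},\ldots,x^{(k)}$ lie in the domain of $h$. Put
\[
 z_j=h(x^{(j)}),\qquad G=\bigsqcup_{j=1}^kG_{x^{(j)},j}.
\]
By Lemma~\ref{lem:graph}, half of the mass of $\rho_G$ does not depend on the tables. The other half consists of the images of the measures $\rho_{Y_{x^{(j)}}}$ under the maps $\lambda\mapsto\pm(t_j+(1-t_j)\lambda)$, each with weight $1/(4k)$. Let $\overline\rho_z$ be the measure obtained by replacing each $\rho_{Y_{x^{(j)}}}$ with $\mu_{z_j}$.

\begin{lemma}\label{lem:separation}
We have $W_1(\rho_G,\overline\rho_z)\le\gamma/2000$. If $z$ and $z'$ differ in at least $k/20$ positions, then $W_1(\overline\rho_z,\overline\rho_{z'})\ge\gamma/80$.
\end{lemma}

\begin{proof}
The first claim follows from the definition of $h$. For the second, each position $j$ with $z_j\ne z'_j$ contributes two signed measures of total mass zero to $\overline\rho_z-\overline\rho_{z'}$. They are supported within distance $s_0/2$ of $t_j$ and of $-t_j$. All these intervals are disjoint, because $s_0<1/(2k)$. Hence the $L^1$ norms of the distribution functions add. By \eqref{eq:gap}, position $j$ contributes
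\[
 \frac{2(1-t_j)}{4k}\,W_1(\mu_0,\mu_1)\ge\frac\gamma{4k}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:code}
For large $k$ there is a partial Boolean function $f$ on $\{0,1\}^k$ with $Q(f)\ge k/40$, such that inputs with different values differ in at least $k/20$ positions.
\end{lemma}

\begin{proof}
A Hamming ball of radius $k/20$ has at most $2^{0.3k}$ points. Applying the Gilbert--Varshamov bound to the dual code, we find a binary linear code $\mathcal C$ of dimension at most $k/2$ and dual distance at least $k/20$. By counting, some vector $z^*$ has distance at least $k/20$ from $\mathcal C$. Let $f=0$ on $\mathcal C$ and $f=1$ on $z^*+\mathcal C$. Every nonempty parity of fewer than $k/20$ bits is unbiased on both cosets. So a polynomial of degree less than $k/20$ has the same mean on both, and $2Q(f)\ge k/20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Use the parameters \eqref{eq:parameters}, and suppose that $z$ lies in the domain of $f$. The multigraph $G$ is regular and $\Delta$-bounded, and it has $4dk^2R=\operatorname{poly}(1/\eps)$ edges.

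With probability at least $2/3$, an $\eps$-estimator returns a measure within $\eps+\gamma/2000<\gamma/160$ of $\overline\rho_z$. By Lemma~\ref{lem:separation}, that measure determines $f(z)$. The estimator therefore computes $f(h(x^{(1)}),\ldots,h(x^{(k)}))$.

Encode each cell by $O(L)$ bits. A bit query can be simulated by two cell queries, so Proposition~\ref{prop:bit} gives $Q(h)\ge T_0/2$ for bit queries. Conversely, a query to $G$ can be simulated by $O(L)$ bit queries. By Lemmas~\ref{lem:composition} and~\ref{lem:code}, the number of graph queries is
\[
 \Omega\Bigl(\frac{kT_0}L\Bigr)=\Omega\Bigl(\frac{k^2\sqrt d}{L\log k}\Bigr)
 =\Omega\Bigl(\frac\kappa{\eps^2\log^{26}(1/\eps)}\Bigr).\qedhere
\]
\end{proof}

\section{Matching quantum algorithms}\label{sec:upper}

The search step of \cite{LLY26} relies on each neighbor occupying exactly one port. We replace it by a step that works for an unknown number of ports. It discards edges with small transition probability, as in the nuclear sparsification of \cite{JKMSS24}.

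\subsection{Erasing the port of a parallel edge}
We use three facts from \cite{GSLW19}.
\begin{enumerate}
\item[(a)] For $0<\eta\le1$ there is an odd real polynomial $q$ of degree $O(\eta^{-1}\log(1/\eps))$ with $|q|\le1$ on $[-1,1]$ and $q\ge1-\eps$ on $[\eta,1]$.
\item[(b)] Let $\Pi_1,\Pi_2$ be orthogonal projectors. With $O(\deg q)$ controlled reflections about them and one ancilla, one can implement a unitary whose block from the range of $\Pi_1$ to the range of $\Pi_2$ is $\Pi_2\Pi_1$ with $q$ applied to its singular values.
\item[(c)] Given a block encoding of a Hermitian matrix $B$, a real polynomial in $B$ that is bounded by $1/2$ on $[-1,1]$ can be block-encoded with a number of uses linear in its degree.
\end{enumerate}

\begin{lemma}\label{lem:encoding}
Let $G$ be $\Delta$-bounded. There are an isometry $\mathsf T$, implemented with $O(\kappa\log(1/\eps))$ degree and neighbor queries, and a Hermitian unitary $\mathsf S$, implemented with no queries, such that $B=\mathsf T^\dagger\mathsf S\mathsf T$ is real symmetric and $W_1(\rho_B,\rho_G)\le4\eps$.
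\end{lemma}

\begin{proof}
Take $q$ from (a) with $\eta=1/\kappa$. Let $\ket{\omega_v}$ be the uniform superposition of the ports of $v$, and let $\ket{\omega_{vu}}$ be that of the ports leading to $u$. Preparing $\ket{\omega_v}$ and making one neighbor query gives
\[
 \ket v\sum_u\sqrt{P_{vu}}\,\ket u\ket{\omega_{vu}}.
\]
Controlled on $(v,u)$, apply (b), with $\Pi_1$ the projector onto the ports leading to $u$ and $\Pi_2=\ket{\omega_v}\bra{\omega_v}$. Each reflection costs $O(1)$ queries, and $\Pi_2\Pi_1=\sqrt{P_{vu}}\ket{\omega_v}\bra{\omega_{vu}}$. Then undo the preparation of $\ket{\omega_v}$. This defines $\mathsf T$. The component of $\mathsf T\ket v$ in which the workspace is zero equals
\[
 \ket v\sum_u\sqrt{P_{vu}}\,q\bigl(\sqrt{P_{vu}}\bigr)\ket u .
\]
For isolated $v$ we set the workspace to a nonzero value. Let $\mathsf S$ swap the two vertex registers when the workspace is zero, and flip an additional fresh qubit otherwise. Since $(N_G)_{uv}=\sqrt{P_{uv}P_{vu}}$, we get
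\[
 B_{uv}=(N_G)_{uv}\,q\bigl(\sqrt{P_{uv}}\bigr)\,q\bigl(\sqrt{P_{vu}}\bigr).
\]

Entries with $P_{uv},P_{vu}\ge\eta^2$ have relative error at most $2\eps$, and $\norm{N_G}_F^2\le n$. Other nonzero entries exist only if $\eta=\eps$. They have relative error at most $2$, and the sum of $P_{uv}P_{vu}$ over them is at most $2\eps^2n$. Hence $\norm{N_G-B}_F^2\le12\eps^2n$, and \eqref{eq:mirsky} applies.
\end{proof}

\subsection{Estimating the density and its integrals}
The next lemma is the content of Sections 4.3 and 4.4 of \cite{LLY26}, whose proofs use only the properties stated here. It combines phase estimation of $(2\mathsf T\mathsf T^\dagger-I)\mathsf S$ with multidimensional amplitude estimation \cite{vA21}.

\begin{lemma}[\cite{LLY26}]\label{lem:learn}
Let $\mathsf T$ be an isometry and $\mathsf S$ a Hermitian unitary such that $B=\mathsf T^\dagger\mathsf S\mathsf T$ is real symmetric. With $\widetilde O(\eps^{-2})$ controlled uses of their circuits and inverses, one can output a measure within $W_1$ distance $\eps$ of $\rho_B$ with probability at least $2/3$.
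\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The first claim follows from Lemmas~\ref{lem:encoding} and~\ref{lem:learn}, applied with $\eps/5$ in place of $\eps$.

For the second claim, we may assume $\varphi(0)=0$. Let $j_0=\lceil\log_2(1/\eps)\rceil$. Jackson's theorem gives polynomials $\varphi_j$ of degree at most $2^j$ that are within $O(2^{-j})$ of $\varphi$ on $[-1,1]$. Put $\varphi_{-1}=0$. For $0\le j\le j_0$ and a small universal $c>0$, fact (c) block-encodes $c2^j(\varphi_j-\varphi_{j-1})(B)$ with $O(2^j)$ uses of $\mathsf T$ and its inverse.

The normalized trace of this matrix is its expectation on half of a maximally entangled state. A Hadamard test with amplitude estimation \cite{BHMT02} finds it to error $2^j\eps/(j_0+1)$, with failure probability at most $1/(3j_0+3)$, from $\widetilde O(2^{-j}/\eps)$ uses of the block encoding. Each level thus uses $\mathsf T$ and its inverse $\widetilde O(1/\eps)$ times. Rescaling and summing the estimates gives $\int\varphi_{j_0}\,d\rho_B$, and hence $\int\varphi\,d\rho_G$, to error $O(\eps)$. Dividing $\eps$ by a constant completes the proof.
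\end{proof}

\section{Discussion and open directions}

With arbitrarily ordered lists and $0/1$ pair queries, spectral density estimation on multigraphs has quantum query complexity $\widetilde\Theta(\eps^{-3})$, and estimating the energy has complexity $\widetilde\Theta(\eps^{-2})$. Any algorithm that improves the exponent of \cite{LLY26} must therefore use a restriction on the graph, such as simplicity, or a stronger oracle.

Our argument relies on the cells of a table being almost independent. This fails for simple graphs, where each edge occupies exactly one port at each end. We do not know whether Theorem~\ref{thm:energy} holds for simple graphs, or whether the factor $\kappa$ remains necessary when pair queries return multiplicities. We have also made no attempt to optimize the powers of $\log(1/\eps)$.

\end{document}
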